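\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{definition}{\par\medskip\noindent\textbf{Definition:}}{\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Trimming at Random: Benchmark Design when Manipulation Costs Are Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether a mean, a median or a trimmed mean best resists manipulation depends on costs that a benchmark designer rarely observes. I study a rule with no parameters: once prices are recorded, draw a rank uniformly and average the two prices that hold that rank from the top and from the bottom. Suppose there is a continuum of prices with a symmetric log-concave distribution. Among all benchmarks that report the centre of any symmetric distribution, this rule maximises the cost per successful manipulation, at every target bias and for every S-shaped cost. S-shaped costs comprise concave variable costs with any fixed cost, and convex or convex--concave variable costs with none. When fixed and convex costs are combined, the rule secures at least half of the maximum, and no rule chosen without knowing the cost can guarantee more. Without price dispersion, it is optimal for every fixed cost and every continuous nondecreasing variable cost.

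\medskip
\noindent\textbf{Key Words:} Financial benchmarks, oracles, randomisation, robust design.

\medskip
\noindent\textbf{JEL Classification:} G14, D47, D82, D86.
\end{abstract}

\section{Introduction}

A price \emph{benchmark}, known as an oracle in decentralised finance (DeFi), condenses many market prices into the single number on which contracts settle. A collateralised loan, for instance, is liquidated when the benchmark crosses a threshold. Whoever profits from the liquidation will distort the underlying prices if this is cheap enough, and the designer's task is to make it expensive.

\citet{hv} shows that the best formula depends on how the manipulator pays. The mean is optimal when the only cost is convex in the size of each distortion. The median is optimal when the only cost is a fixed charge per distorted price. When both costs are present, or the variable cost is concave, he finds conditions under which a trimmed mean is optimal, provided that all unmanipulated prices coincide. The right amount of trimming depends on the fixed cost, on the level and slope of the variable cost, and on the bias that the manipulator seeks.

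A designer seldom has this information. The fees for ordering transactions change from block to block, manipulators have different technologies, and one benchmark serves many contracts with different thresholds. A wrong guess can be very damaging: if the cost of distorting a price is bounded, the mean of a large number of prices can be moved almost for free. This paper asks whether the designer needs to guess at all.

For a large class of markets the answer is no, provided that the benchmark can be random. Consider the following rule, which I call the \emph{random midrange}:
\begin{quote}
After the $n$ prices have been recorded, draw $j$ uniformly from $\{1,\dots,n\}$ and report the average of the $j$-th lowest and the $j$-th highest price.
\end{quote}
If prices are distributed symmetrically, every draw gives their centre, so the rule adds no noise to a symmetric unmanipulated market. I evaluate a benchmark by the least ratio of a manipulation's cost to its probability of success. This is the largest prize for crossing a threshold that a risk-neutral manipulator would forgo, and for a deterministic benchmark it is the usual minimum cost of manipulation. Like \citet{hv}, I work with a continuum of symmetrically distributed prices and compare benchmarks that report the centre of every symmetric distribution.

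My main result (Proposition~\ref{promain}) is that the random midrange is exactly optimal, simultaneously for every target bias, every symmetric log-concave distribution of prices, and every \emph{S-shaped} cost. These are the costs whose marginal cost first rises and then falls, where either phase may be absent. They include convex costs without a fixed component, pure fixed costs, and concave costs with any fixed component. They also include the convex--concave loss from pushing up the price of a constant-product market maker. Within this class, a designer who knew the cost function, the distribution and the target could do no better than one who knows none of them. The same holds for the trimmed mean, if its trimming fraction is drawn uniformly.

The intuition is simplest when prices have no dispersion. The rule sorts prices into pairs and inspects one pair at random. To succeed with probability $s$, the manipulator must corrupt a fraction $s$ of the pairs, and each corrupted pair costs at least as much as the cheapest way of corrupting a pair. But corrupting \emph{all} pairs in that cheapest way leaves prices symmetric around the target, which defeats every benchmark. Hence no benchmark can impose a higher cost per success. This argument works for any cost (Proposition~\ref{prosimple}). In particular, it provides an optimal benchmark for the intermediate range of fixed costs that \citet{hv} leaves open, where it strictly improves on every trimmed mean with a fixed trimming fraction.

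Dispersion destroys this separability. Sending a few low prices to the top of the distribution changes the rank of every other price, and so moves every pair. The effect is largest in the tails, where prices are sparse. My proof shows that attacking only some pairs is nevertheless no bargain. It converts any manipulation that succeeds with probability $s$ into a symmetric manipulation that costs at most $1/s$ times as much. Log-concavity ensures that the tails, once rescaled, are no easier to attack than the whole distribution. The S-shape allows the cost to be split into nested elementary costs, all of which can be controlled by one symmetric manipulation.

I then ask what can be achieved outside this class. When fixed and convex costs are combined and prices are log-concave, the random midrange secures half of the maximum. For costs of arbitrary shape it secures more than $31\%$, and it is never worse than the mean or the median (Proposition~\ref{proshare}). The restrictions in these results reflect real obstacles (Proposition~\ref{prolimits}). No benchmark can guarantee more than half across fixed and convex costs. None can guarantee any positive share if log-concavity is weakened to single-peakedness. And no deterministic benchmark has the optimality property in the main result.

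Finally, I consider markets in which groups of prices have different costs. \citet{hv} solves the case with both cost components only when they are proportional across groups. Randomisation removes this restriction. If the random midrange is optimal within each group, it is optimal to sample one group and apply the rule there (Proposition~\ref{prohet}). In this case the designer does need some information: one number per group, which may depend on the target bias.

The closest paper is \citet{hv}, from which I take the model and the idea of certifying optimality with a symmetric manipulation. \citet{mmm} study finitely many constant-product pools with a common initial price. They point out that the loss from raising a price is convex and then concave, and they find that the ranking of weighted means and medians, as well as the best weights for the mean, depends on the size of the distortion. Their pools are indivisible, so neither model contains the other. \citet{bfm}, \citet{dd} and \citet{fm} derive volume-weighted benchmarks from models of trading. All these papers study deterministic formulas for a given technology of manipulation.

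That randomness can discourage gaming is a familiar idea; see \citet{lazear} on monitoring, \citet{ehm} on multitask incentives and \citet{bg} on classification. \citet{kamb} shows that it can also help a principal who does not know the agent's technology. In facility location, \citet{alsw} characterise the rule that reports a uniformly random order statistic. That rule is noisy even on symmetric data, a defect that pairing each rank with its mirror image removes.

The ingredients of the rule come from statistics. Averages of opposite order statistics underlie the estimator studied by \citet{bh} and the symmetry function of \citet{doksum}. \citet{wg} combine them to adapt, up to constants, to unknown symmetric log-concave noise, in a model with no adversary. \citet{huber} proves that the median has minimax bias under contamination, and \citet{cd} prove minimax results for the mean under convex transport costs. In both cases the estimator is matched to the adversary. My negative results use the standard two-point argument of that literature. My symmetric manipulation combines the order-preserving transport that suits convex costs with the order-reversing transport that suits concave costs; on the latter, see \citet{mccann}.

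Section~\ref{secModel} sets out the model and Section~\ref{secOpt} contains the optimality results. Section~\ref{secLimits} deals with arbitrary costs and with impossibility, Section~\ref{secHet} with heterogeneous markets, and Section~\ref{secConc} concludes. Proofs are collected in Appendix~\ref{appProofs}.

\section{The Model}
\label{secModel}

There is a unit mass of \emph{unmanipulated prices} with a distribution $F$ that is symmetric around a point $P$. I call $F$ \emph{regular} if it has a log-concave density or is degenerate at $P$. The second possibility is the case of \emph{no dispersion}. Normal, logistic, Laplace, triangular and uniform distributions are regular.

A \emph{strategy} of the manipulator is a joint distribution of an unmanipulated price $X\sim F$ and the price $Y$ into which it is turned. The designer observes only the distribution $G$ of $Y$. The cost of the strategy is
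\[
C\equiv\E\,\rho(|Y-X|),\qquad\text{where }\rho(0)=0\text{ and }\rho(z)=k+c(z)\text{ for }z>0.
\]
Here $k\geq0$ is the \emph{fixed cost}, and the \emph{variable cost} $c$ is continuous and nondecreasing, with $c(0)=0$. These assumptions are maintained throughout.\footnote{The positive results do not need upward and downward moves to cost the same. For an upward bias, their proofs use only the cost of raising prices.} A \emph{market} is a pair $(F,\rho)$.

\begin{definition}
The cost $\rho$ is \emph{S-shaped} if either
\begin{itemize}
\item $c$ is concave and $k\geq0$; or
\item $k=0$ and, for some $z^\dagger\in[0,\infty]$, $c$ is convex on $[0,z^\dagger)$ and concave on $(z^\dagger,\infty)$.
\end{itemize}
\end{definition}

In both cases the marginal cost is single-peaked, if a fixed cost is read as a spike of marginal cost at zero. The first case includes the round-trip fees of a constant-product market maker, with or without payments for transaction ordering \citep[Appendix~B]{hv}. The second includes quadratic costs. It also includes the loss from multiplying the price of such a market maker by $x\geq1$, which is proportional to $\sqrt x+1/\sqrt x-2$ and has its inflection at $x=3$ \citep{mmm}.

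A \emph{benchmark} assigns to each $G$ a real random variable $T(G)$, which is realised after the manipulator has acted and paid. Deterministic benchmarks are a special case. A benchmark is \emph{symmetric} if, whenever $G$ is symmetric, $T(G)$ equals its centre with probability one.

Let $Q_G(u)\equiv\inf\{p:G(p)\geq u\}$ be the quantile function of $G$. After a fraction $\tau$ of the prices is trimmed from each tail, the midrange and the mean of the remaining prices are
\[
M_\tau\equiv\frac{Q_G(\tau)+Q_G(1-\tau)}{2}
\qquad\text{and}\qquad
\frac{1}{1-2\tau}\int_\tau^{1-\tau}Q_G(u)\,du .
\]

\begin{definition}
The \emph{random midrange} $M$ and the \emph{randomly trimmed mean} report these two statistics, respectively, with $\tau$ drawn uniformly from $(0,1/2)$.
\end{definition}

Both are symmetric benchmarks. If $G$ is the empirical distribution of $n$ prices, the random midrange is the rule described in the introduction.

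\section{Optimal Random Benchmarks}
\label{secOpt}

Fix a target bias $\Delta>0$; downward biases are treated by reflection. A strategy \emph{succeeds} with probability $s\equiv\Pr(T(G)\geq P+\Delta)$.

\begin{definition}
The \emph{resistance} $R_T(\Delta)$ of a benchmark $T$ is the infimum of $C/s$ over the strategies with $s>0$. A symmetric benchmark is \emph{optimal at $\Delta$} if no symmetric benchmark has greater resistance at $\Delta$. It is \emph{optimal} if this holds for all $\Delta>0$.
\end{definition}

Consider a risk-neutral manipulator who collects a prize $\Pi$ when the bias reaches $\Delta$. She has a profitable strategy if and only if $\Pi>R_T(\Delta)$. Resistance is therefore the largest value that can safely be made to depend on the threshold. For a deterministic benchmark $s$ is zero or one, and resistance is the minimum cost of a bias of at least $\Delta$.

Let $V(\Delta)$ be the infimum of the costs of the strategies that make $G$ symmetric around a point weakly above $P+\Delta$. Raising every price by $\Delta$ shows that $V(\Delta)\leq\rho(\Delta)$. The next observation adapts Proposition~1 of \citet{hv} to random benchmarks.

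\begin{proposition}
\label{probound}
The greatest resistance at $\Delta$ of any symmetric benchmark, random or deterministic, is $V(\Delta)$.
\end{proposition}

Thus $V(\Delta)$ is what a designer could achieve with complete knowledge of the market, and randomisation does not raise it. The use of randomisation is that it allows one rule to reach this bound in many markets at once. This is my main result.

\begin{proposition}
\label{promain}
Suppose that $F$ is regular and $\rho$ is S-shaped. Then the random midrange and the randomly trimmed mean are optimal: each has resistance $V(\Delta)$ for every $\Delta>0$.
\end{proposition}

In particular, a manipulator who spends $C$ succeeds with probability at most $C/V(\Delta)$, and her expected profit from a prize $\Pi$ is at most $\max\{\Pi-V(\Delta),0\}$. No symmetric benchmark holds her to less.

The proof rests on a family of elementary costs, which I call \emph{ramps}. Under a ramp, a distortion is free up to size $a$, has unit marginal cost between $a$ and $b$, and costs nothing more beyond $b$. The manipulator then has two instruments. She can send some prices far away, which improves the ranks of the others, and she can pay linearly for whatever distance is still missing. The missing distance is smallest in the tails, so these are the cheapest pairs to corrupt. Log-concavity implies that the lowest fraction $s$ of the prices, viewed as a distribution in its own right, is no more dispersed than $F$. This gives a lower bound on cost that is proportional to $s$.

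An S-shaped cost is a mixture of ramps whose intervals $[a,b]$ are nested. To match all their lower bounds with a single symmetric manipulation, I build it from the outside in. At each step there are two options. The lowest and the highest remaining prices can be raised by a common amount until they straddle the target symmetrically. Alternatively, the two lowest remaining prices can be paired, and one of them sent to the opposite side of the target. Nesting is what makes it possible to mix these options in a way that suits all the ramps at once.

In two cases, one of the assumptions of Proposition~\ref{promain} can be dropped. Let
\[
v(\Delta)\equiv\min_{0\leq x\leq\Delta}\frac{\rho(x)+\rho(2\Delta-x)}{2}
\]
be the least cost, per price, of raising the average of two prices by $\Delta$. I write $x^+\equiv\max\{x,0\}$ and set $V(0)=0$.

\begin{proposition}
\label{prosimple}
The random midrange is optimal if either:
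\begin{itemize}
\item[(i)] prices have no dispersion, whatever the cost, in which case $V=v$; or
\item[(ii)] $k=0$ and $c$ is convex, whatever the symmetric distribution $F$, in which case $V=c$.
\end{itemize}
In both cases every strategy satisfies $C\geq\E\,V\bigl((M-P)^+\bigr)$.
\end{proposition}

Part (i) covers a case that \citet{hv} leaves open. Let $k>0$, let $c$ be strictly convex, and suppose that the average cost $\overline c(z)\equiv\rho(z)/z$ is minimised at some $\delta_{\min}\in(\Delta,2\Delta)$. His Proposition~5 shows that the best trimmed mean is then the mean itself, whose resistance is $\Delta\,\overline c(\delta_{\min})$. The random midrange does strictly better, since
\[
v(\Delta)=\Delta\min\{\overline c(\Delta),\overline c(2\Delta)\}>\Delta\,\overline c(\delta_{\min}).
\]

The last claim of the proposition extends the guarantee beyond threshold contracts. Suppose that the manipulator earns $\pi(T-P)$, where $\pi$ is nondecreasing and $\pi(0)=0$. A symmetric benchmark can deter her only if $\pi(\Delta)\leq V(\Delta)$ for all $\Delta>0$. In cases (i) and (ii), the random midrange therefore deters her whenever any symmetric benchmark does. I do not claim this extension in the setting of Proposition~\ref{promain}.

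\begin{remark}
The guarantee degrades gradually with sampling error or asymmetry. Let $(F,\rho)$ be as in Proposition~\ref{promain}, with $\rho\leq K$ for some constant $K$. Suppose that the actual unmanipulated distribution $\widehat F$, for instance that of a finite sample, satisfies $\sup_p|\widehat F(p)-F(p)|\leq\epsilon$. Then a strategy that starts from $\widehat F$, costs $C$ and succeeds against either rule with probability $s$ satisfies $sV(\Delta)\leq C+\epsilon K$.\footnote{With $U$ uniform on $(0,1)$, let $\widehat X=Q_{\widehat F}(U)$ and $X=Q_F((U+\epsilon)\bmod1)$. Then $X\geq\widehat X$ except with probability at most $\epsilon$. If the strategy turns $\widehat X$ into $Y$, turning $X$ into $\max\{X,Y\}$ costs at most $C+\epsilon K$ and succeeds with probability at least $s$.}
\end{remark}

\section{Arbitrary Costs and the Limits of Randomisation}
\label{secLimits}

The leading cost that is not S-shaped combines a fixed cost with a strictly convex variable cost. It can give the manipulator a preferred size of distortion, which may suit an attack on part of a dispersed distribution better than an attack on all of it. The resulting advantage is bounded.

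\begin{proposition}
\label{proshare}
Suppose that $F$ is regular. For every $\Delta>0$, the resistance of the random midrange is:
\begin{itemize}
\item[(i)] at least $\frac12V(\Delta)$ if $c$ is convex, for any $k\geq0$;
\item[(ii)] at least $\frac12(1-e^{-1})V(\Delta)$ for every cost;
\item[(iii)] at least that of the mean, and at least that of the median, for every cost.
\end{itemize}
\end{proposition}

To assess these results, say that a benchmark \emph{guarantees the share} $\sigma$ on a class of markets if its resistance is at least $\sigma V(\Delta)$ in every market of the class, for every centre $P$, every $\Delta$ and both directions of bias. A cost is \emph{purely fixed} if $c=0$, and \emph{linear} if $k=0$ and $c$ is linear.

\begin{proposition}
\label{prolimits}
\leavevmode
\begin{itemize}
\item[(i)] No deterministic benchmark guarantees a share above $2/3$ on the markets with no dispersion and a purely fixed or linear cost.
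\item[(ii)] No benchmark guarantees a share above $1/2$ on the markets with uniformly distributed prices, convex $c$ and $k\geq0$.
\item[(iii)] No benchmark guarantees a positive share on the markets with a symmetric, weakly single-peaked density and a purely fixed or linear cost.
\item[(iv)] If $\tau$ is drawn from a non-uniform distribution on $(0,1/2]$, then $M_\tau$ is not optimal in some market with regular prices and a purely fixed or linear cost.
\end{itemize}
\end{proposition}

Parts (i) and (iv) show that the main result needs a random draw and that, for the midrange, the draw must be uniform. Parts (ii) and (iii) show that neither of its assumptions can simply be removed, whichever benchmark is used. Part (ii) also shows that the constant in Proposition~\ref{proshare}(i) is sharp. Consequently, over all regular markets with a convex or concave variable cost and any fixed cost, the best share that can be guaranteed is exactly one half, and the random midrange guarantees it. For costs of arbitrary shape, I only establish that the best share lies between $\frac12(1-e^{-1})\approx0.316$ and $1/2$.

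\section{Random Benchmarks in a Heterogeneous Market}
\label{secHet}

Suppose now that prices come from finitely many observable groups $i\in I$, such as venues or times of day. Group $i$ has mass $\mu_i>0$, cost $\rho_i$ and a distribution $F_i$ that is symmetric around a common point $P$. The manipulator chooses a strategy for each group. If it costs $C_i$ per unit of mass, she pays $\sum_i\mu_iC_i$.

A benchmark may depend on all the manipulated distributions $(G_i)_{i\in I}$. Following \citet{hv}, I call it \emph{symmetric$^*$} if it reports their common centre, with probability one, whenever they are all symmetric around the same point. It is \emph{optimal$^*$ at $\Delta$} if it has the greatest resistance among such benchmarks. Let $V_i(\Delta)$ be the bound for the market $(F_i,\rho_i)$, and assume that $V^*(\Delta)\equiv\sum_i\mu_iV_i(\Delta)>0$.

\begin{proposition}
\label{prohet}
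Suppose that each market $(F_i,\rho_i)$ satisfies the assumptions of Proposition~\ref{promain} or those of Proposition~\ref{prosimple}. Draw group $i$ with probability
\[
w_i=\frac{\mu_iV_i(\Delta)}{V^*(\Delta)}
\]
and report its random midrange. This benchmark is optimal$^*$ at $\Delta$, and its resistance is $V^*(\Delta)$.
\end{proposition}

The probabilities equalise the cost per success across groups, so the manipulator gains nothing by choosing where to attack. No relation between the costs of different groups is required. With no dispersion, for example, the costs can be arbitrary and $w_i$ is proportional to
\[
\mu_i\,\frac{k_i+c_i(2\Delta)}{2}
\qquad\text{or}\qquad
\mu_i\min\Bigl\{\frac{k_i+c_i(2\Delta)}{2},\;k_i+c_i(\Delta)\Bigr\},
\]
according to whether $c_i$ is concave or convex.

In general the probabilities depend on $\Delta$. An exception arises when the $F_i$ coincide and $\rho_i=\alpha_i\rho$, as with pools that differ only in depth and have no fixed costs. Then $w_i$ is proportional to $\mu_i\alpha_i$, so one benchmark is optimal$^*$ at every $\Delta$ and the designer need not know $\rho$.

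\section{Conclusion}
\label{secConc}

The need to match a benchmark to the cost of manipulation is, to a large extent, a consequence of fixing the formula in advance. With symmetric log-concave prices and S-shaped costs, a trimming fraction drawn uniformly after prices are recorded protects a threshold contract as well as any symmetric benchmark tailored to the market. Without dispersion, the random midrange does so for every cost.

These conclusions have limits. The guarantee concerns expected profit: a cheap attack may succeed with a small probability, which matters if the manipulator is not risk neutral or has motives other than profit. The draw must be unpredictable, and beyond the manipulator's influence, when prices are recorded. Exact optimality also relies on symmetry and on a continuum of prices. In a finite or skewed sample the draw adds noise, a cost that my criterion ignores.

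Two questions seem worth pursuing. One is whether the random midrange guarantees one half of the maximum for costs of every shape. The other is how to choose among the rules that satisfy Proposition~\ref{promain}. There are at least two, and their precision in finite samples offers a natural way to rank them.

\appendix

\section{Proofs}
\label{appProofs}

Unless stated otherwise, $P=0$. I write $Q\equiv Q_F$ and $Z\equiv Y-X$, and use the convention $\infty\cdot0=0$. Replacing $Y$ by $\max\{X,Y\}$ weakly lowers the cost and weakly raises every quantile of $G$. Hence, in all lower bounds for the two random rules, I assume that $Z\geq0$.

I use two standard facts \citep{prekopa}. The convolution of two log-concave functions is log-concave. In particular, so are the lower and upper tail integrals of an integrable log-concave function.

\subsection{Proof of Proposition \ref{probound}}

\begin{proof}
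A strategy that makes $G$ symmetric around a point weakly above $P+\Delta$ succeeds with probability one against every symmetric benchmark. Hence $R_T(\Delta)\leq V(\Delta)$. The bound is reached by the rule that reports the centre of $G$ if $G$ is symmetric, and $P$ otherwise. (This rule requires knowledge of $P$ and serves only as a yardstick.)
\end{proof}

\subsection{Proof of Proposition \ref{promain}}

Let $F$ be regular. Then $Q$ is continuous and integrable on $(0,1)$, and $Q(1-u)=-Q(u)$. For $0\leq a<b\leq\infty$, define the ramp
\[
\chi_{a,b}(z)\equiv\min\{(z-a)^+,\,b-a\}.
\]
For $u\in(0,1/2)$ and $\theta\geq0$, define
\[
L(u,\theta)\equiv
\begin{cases}
Q(u+\theta)-Q(u-\theta)&\text{if }\theta<u,\\
\infty&\text{if }\theta\geq u,
\end{cases}
\qquad
A(a,\theta)\equiv\int_0^{1/2}\bigl(2(\Delta-a)-L(u,\theta)\bigr)^+du .
\]
By symmetry, $L(u,\theta)=Q(u+\theta)+Q(1-u+\theta)$ when $\theta<u$. Clearly $L$ is nondecreasing in $\theta$. It also satisfies
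\begin{equation}
\label{eqL}
L(u,\theta)\text{ is nonincreasing in }u,
\qquad
L(su,s\theta)\leq L(u,\theta)\text{ for all }s\in(0,1].
\end{equation}
Both claims are immediate if $F$ is degenerate or $\theta\geq u$. Otherwise $F$ has a log-concave density $f$, and $Q'(w)=1/f(Q(w))$ is a nondecreasing function of $|w-1/2|$. Since $u+\theta$ is weakly closer to $1/2$ than $u-\theta$ is, $Q'(u+\theta)\leq Q'(u-\theta)$, which gives the first claim. Since $F$ is log-concave, $wQ'(w)=F(Q(w))/f(Q(w))$ is nondecreasing, so $sQ'(sw)\leq Q'(w)$. Integrating over $w\in[u-\theta,u+\theta]$ gives the second.

The first lemma bounds from below the cost of any manipulation under each ramp.

\begin{lemma}
\label{lemlower}
Suppose that a strategy with $Z\geq0$ succeeds with probability $s>0$ against the random midrange or against the randomly trimmed mean. Then, for all $0\leq a<b\leq\infty$,
\[
\E\,\chi_{a,b}(Z)\geq s\bigl[(b-a)\theta+A(a,\theta)\bigr],
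\qquad\text{where }\theta=\frac{\Pr(Z>b)}{s}.
\]
\end{lemma}

\begin{proof}
Let $q\equiv\Pr(Z>b)=s\theta$ and $J\equiv\E[(Z-a)^+\ind\{Z\leq b\}]$. Since $\E\chi_{a,b}(Z)=(b-a)q+J$, it suffices to show that $J\geq sA(a,\theta)$.

For every $x$,
\[
F(x)-G(x+a)\leq\Pr(X\leq x<Y-a)\leq q+\Pr(X\leq x<Y-a,\;Z\leq b).
\]
The last probability integrates over $x$ to $J$. Therefore
\begin{equation}
\label{eqarea}
J\geq\int_{-\infty}^{\infty}\bigl(F(x)-q-G(x+a)\bigr)^+dx
=\int_0^{1-q}\bigl(Q_G(u)-a-Q(u+q)\bigr)^+du ,
\end{equation}
where the equality holds because both integrals are the area of $\{(x,u):G(x+a)<u\leq F(x)-q\}$.

Let $S\subseteq(0,1/2)$ be the set of trimming fractions at which the strategy succeeds. It has length $s/2$. Let $d(u)\equiv2(\Delta-a)-L(u,q)$. This function is nondecreasing by \eqref{eqL}, and $d(u)>0$ implies $u>q$. I claim that
\begin{equation}
\label{eqS}
J\geq\int_S d(u)^+\,du .
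\end{equation}

For the random midrange, take $u\in S$ with $d(u)>0$. Both $u$ and $1-u$ lie in $(0,1-q)$, and $Q_G(u)+Q_G(1-u)\geq2\Delta$. Hence the values of the last integrand in \eqref{eqarea} at $u$ and $1-u$ add up to at least $d(u)$. Integrating gives \eqref{eqS}.

For the randomly trimmed mean, take $\tau\in S$ with $d(\tau)>0$; if there is none, \eqref{eqS} is trivial. By \eqref{eqarea} and the definition of $S$,
\[
J\geq\int_\tau^{1-\tau}\bigl(Q_G(u)-a-Q(u+q)\bigr)\,du\geq\int_\tau^{1/2}d(u)\,du=\int_\tau^{1/2}d(u)^+\,du .
\]
Letting $\tau$ approach the infimum of all such fractions gives \eqref{eqS}.

Finally, use in turn the monotonicity of $d$, a change of variable, and the second part of \eqref{eqL}:
\[
\int_Sd(u)^+du\geq\int_0^{s/2}d(u)^+du
=s\int_0^{1/2}\bigl(2(\Delta-a)-L(su,s\theta)\bigr)^+du\geq sA(a,\theta).\qedhere
\]
\end{proof}

The second lemma provides one symmetric manipulation that matches many of these bounds at once. A \emph{chain} is a subset of $[0,\infty)^2$ in which any two points are ordered coordinatewise.

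\begin{lemma}
\label{lemupper}
For every chain there is a strategy with displacement $Z^*\geq0$ that makes prices symmetric around $\Delta$ and satisfies
\[
\E\,\chi_{a,b}(Z^*)\leq(b-a)\theta+A(a,\theta)
\]
for every $(a,\theta)$ in the chain and every $b\in(a,\infty]$.
\end{lemma}

\begin{proof}
\emph{Step 1: a curve through the chain.} Add the origin to the chain. Along a chain, both coordinates are nondecreasing $1$-Lipschitz functions of their sum. Extend these functions by continuity, interpolate linearly across gaps and, if the chain is bounded, continue with slope $1/2$ in each coordinate. This yields continuous nondecreasing functions $\alpha,\vartheta:[0,\infty)\to[0,\infty)$, with $\alpha(t)+\vartheta(t)=t$, whose joint image contains the chain.

For $u\in(0,1/2)$, let $t(u)$ be the least $t$ such that
\[
2\alpha(t)+L(u,\vartheta(t))\geq2\Delta .
\]
It exists and is positive. Indeed, the left-hand side starts at zero, is nondecreasing and unbounded, is continuous while $\vartheta(t)<u$, and is infinite on the closed set where $\vartheta(t)\geq u$. By \eqref{eqL}, $t(u)$ is nondecreasing, and so are
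\[
a(u)\equiv\alpha(t(u))\qquad\text{and}\qquad\theta(u)\equiv\vartheta(t(u)).
\]
Minimality and continuity give $\theta(u)\leq u$, and
\begin{equation}
\label{eqpair}
2a(u)+Q(u+\theta(u))+Q(1-u+\theta(u))=2\Delta\qquad\text{if }\theta(u)<u .
\end{equation}
For $t<t(u)$ we have $2\alpha(t)+2Q(u+\vartheta(t))\leq2\alpha(t)+L(u,\vartheta(t))<2\Delta$. Taking limits,
\begin{equation}
\label{eqy}
y(u)\equiv Q(u+\theta(u))+a(u)\leq\Delta .
\end{equation}

Next, $u-\theta(u)$ is nondecreasing. Suppose instead that $u<u'$ and $u'-\theta(u')<u-\theta(u)$. Then $\theta(u)<u$, and by continuity there is $t\in(t(u),t(u'))$ with $\vartheta(t)=\theta(u)+u'-u$. For this $t$, we have $u'-\vartheta(t)=u-\theta(u)$ and $u'+\vartheta(t)>u+\theta(u)$. Hence
\[
2\alpha(t)+L(u',\vartheta(t))\geq2a(u)+L(u,\theta(u))\geq2\Delta,
\]
which contradicts the minimality of $t(u')$. It follows that $\theta(\cdot)$ extends to a nondecreasing $1$-Lipschitz function on $[0,1/2]$ with $\theta(0)=0$. It also follows that $\{u:\theta(u)=u\}$ is an initial interval, on whose interior $\theta'=1$.

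\emph{Step 2: the strategy.} As $u$ runs from $0$ to $1/2$, make the following three moves:
\begin{center}
\begin{tabular}{llll}
 & mass & from & to\\ \hline
lower move & $du$ & $Q(u+\theta(u))$ & $y(u)$\\
jump & $\theta'(u)\,du$ & $Q(u+\theta(u))$ & $2\Delta-y(u)$\\
upper move & $(1-\theta'(u))\,du$ & $Q(1-u+\theta(u))$ & $2\Delta-y(u)$
\end{tabular}
\end{center}
The rank $u+\theta(u)$ rises from $0$ at speed $1+\theta'(u)$, and the rank $1-u+\theta(u)$ falls from $1$ at speed $1-\theta'(u)$. They meet at $u=1/2$. Hence the origins of the moves have distribution $F$. Each step places equal masses at $y(u)$ and $2\Delta-y(u)$, so the destinations are symmetric around $\Delta$. Lower moves have size $a(u)$ by definition. Upper moves occur only where $\theta(u)<u$, and have size $a(u)$ by \eqref{eqpair}. Jumps have size at least $a(u)$ by \eqref{eqy}. All displacements are integrable, since $Q(u)\leq y(u)\leq\Delta$.

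\emph{Step 3: its cost under a ramp.} Let $(a,\theta)=(\alpha(t),\vartheta(t))$ be a point of the chain. Let $u_0$ be the supremum of $\{u:t(u)\leq t\}$, or $0$ if this set is empty.

For $u<u_0$ we have $a(u)\leq a$ and $\theta(u)\leq\theta$. At these steps, lower and upper moves cost nothing under $\chi_{a,b}$. The jumps have total mass $\theta(u_0)\leq\theta$, so they cost at most $(b-a)\theta$. If $u_0=1/2$, the proof is complete.

Otherwise, for $u>u_0$ we have $a(u)\geq a$ and $\theta(u)\geq\theta$, so $\theta(u_0)=\theta$ by continuity. The prices moved at these steps are those with ranks in $(u_0+\theta,\,1-u_0+\theta)$. Their destinations average $\Delta$. Each rises by at least $a$, so $\chi_{a,b}(Z^*)\leq Z^*-a$ for each of them. Their total cost is therefore at most
\[
(1-2u_0)(\Delta-a)-\int_{u_0+\theta}^{1-u_0+\theta}Q(w)\,dw
=\int_{u_0}^{1/2}\bigl(2(\Delta-a)-L(u,\theta)\bigr)\,du\leq A(a,\theta).\qedhere
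\]
\end{proof}

\begin{proof}[Proof of the proposition]
Take a strategy with $Z\geq0$ and cost $C$ that succeeds with probability $s>0$ against one of the two rules. By Proposition~\ref{probound}, it suffices to show that $V(\Delta)\leq C/s$.

Since $\rho$ is S-shaped, $c$ is the integral of a derivative $c'$ that is first nondecreasing and then nonincreasing. For $\lambda>0$, the set $\{c'>\lambda\}$ is therefore, up to a null set, either empty or an interval $(a_\lambda,b_\lambda)$. Integrating over the levels for which it is an interval,
\begin{equation}
\label{eqmix}
c(z)=\int\chi_{a_\lambda,b_\lambda}(z)\,d\lambda .
\end{equation}
These intervals shrink as $\lambda$ grows. Thus $a_\lambda$ and $\theta_\lambda\equiv\Pr(Z>b_\lambda)/s$ are both nondecreasing in $\lambda$, and the points $(a_\lambda,\theta_\lambda)$ form a chain. Let $Z^*$ be the displacement that Lemma~\ref{lemupper} provides for it. By Lemma~\ref{lemlower},
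\[
\E\,\chi_{a_\lambda,b_\lambda}(Z^*)\leq(b_\lambda-a_\lambda)\theta_\lambda+A(a_\lambda,\theta_\lambda)\leq\frac1s\,\E\,\chi_{a_\lambda,b_\lambda}(Z).
\]
By \eqref{eqmix} and Tonelli's theorem, $\E c(Z^*)\leq\E c(Z)/s$. This proves the result when $k=0$.

If $k>0$, then $c$ is concave and every $a_\lambda$ is zero. Use the larger chain $\{0\}\times[0,\infty)$. The two lemmas then give $\E\chi_{0,b}(Z^*)\leq\E\chi_{0,b}(Z)/s$ for all $b\in(0,\infty]$. As before, $\E c(Z^*)\leq\E c(Z)/s$. Moreover, dividing by $b$ and letting $b\downarrow0$ gives $\Pr(Z^*>0)\leq\Pr(Z>0)/s$. Hence $V(\Delta)\leq\E\rho(Z^*)\leq C/s$.
\end{proof}

\subsection{Proof of Proposition \ref{prosimple}}

\begin{proof}
Since $Z\geq0$, we have $M\geq0$ with probability one.

(i) With no dispersion, $Y=Z$, and
\[
C=\int_0^{1/2}\bigl[\rho(Q_G(u))+\rho(Q_G(1-u))\bigr]\,du\geq\int_0^{1/2}2v(M_u)\,du=\E\,v(M).
\]
The function $v$ is nondecreasing, because scaling down both moves in its definition cannot raise their cost. Hence $C\geq s\,v(\Delta)$. On the other hand, moving half of the prices by $x$ and the other half by $2\Delta-x$ makes them symmetric around $\Delta$, so $V(\Delta)\leq v(\Delta)$. With Proposition~\ref{probound}, this gives $R_M=V=v$.

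(ii) Inequality \eqref{eqarea} does not use regularity. Apply it with $b=\infty$ and $q=0$. Since $Q(u)+Q(1-u)=0$ for almost every $u$, adding the integrand at $u$ and at $1-u$ gives $\E(Z-a)^+\geq\E(M-a)^+$ for all $a\geq0$. Every convex nondecreasing $\phi$ on $[0,\infty)$ with $\phi(0)=0$ is a positive mixture of the functions $(z-a)^+$. For any such $\phi$, therefore,
\begin{equation}
\label{eqconvex}
\E\,\phi(Z)\geq\E\,\phi(M)\geq s\,\phi(\Delta).
\end{equation}
Taking $\phi=c$ gives $R_M(\Delta)\geq c(\Delta)\geq V(\Delta)$, and so $R_M=V=c$.
\end{proof}

\subsection{Proof of Proposition \ref{proshare}}

The case of no dispersion follows from Proposition~\ref{prosimple}, so let $F$ have a log-concave density $f$. For $x>0$, define
\[
m(x)\equiv F(x)-\tfrac12,\qquad r(x)\equiv\frac{x}{m(x)}\geq2x,\qquad H_x(y)\equiv F(y+x)-F(y-x).
\]

\begin{lemma}
\label{lemstep}
For every $z\geq\Delta$ there is a strategy that makes prices symmetric around $\Delta$, raises a mass of at most $2\Delta/\min\{z,r(\Delta)\}$ by at most $z$ each, and leaves the other prices unchanged.
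\end{lemma}

\begin{proof}
Write $f=\int_0^\infty\ind\{f>h\}\,dh$. Each layer $\{f>h\}$ is an interval centred at zero, with unit density and some length $\ell$. Note that $\int\ell\,dh=1$ and $\int\min\{\Delta,\ell/2\}\,dh=m(\Delta)$. I make each layer symmetric around $\Delta$ by moving a mass of at most $\min\{\Delta,\ell/2\}+\ell\Delta/z$. The total mass moved is then at most $\Delta/r(\Delta)+\Delta/z$, which suffices.

Suppose that $\ell\leq2\Delta$. If $z\geq2\Delta$, raise half of the mass at each point by $2\Delta$, which moves a mass $\ell/2$. If $z<2\Delta$, raise the whole layer by $\Delta$, which moves a mass $\ell\leq\ell/2+\ell\Delta/z$.

Suppose that $\ell>2\Delta$, and let $n\equiv\lceil\ell/z\rceil$, so that $n\Delta\leq\Delta+\ell\Delta/z$. If $\ell<n\Delta$, raise the whole layer by $\Delta$. Otherwise, cut it into $n$ equal cells and raise the lowest segment of length $\Delta$ in each cell by $\ell/n\leq z$. This translates each cell by $\Delta$ and moves a mass $n\Delta$.
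\end{proof}

\begin{proof}[Proof of the proposition]
Take a strategy with $Z\geq0$ and cost $C$ that succeeds against the random midrange with probability $s>0$. I first show that, for $0\leq a<\Delta$ and $a<b<\infty$,
\begin{equation}
\label{eqramp}
\E\,\chi_{a,b}(Z)\geq s\int_0^{(b-a)/2}H_{\Delta-a}(y)\,dy .
\end{equation}
Let $\psi(x)$ be $x-(\Delta-a)$ clipped to $[-(b-a)/2,(b-a)/2]$. If $Y'$ is symmetric around a point weakly above $\Delta$, then $\E\psi(Y'-a)\geq0$. Moreover, $\chi_{a,b}(|Y'-X|)\geq\psi(Y'-a)-\psi(X)$. Under the cost $\chi_{a,b}$, the bound $V(\Delta)$ is thus at least $-\E\psi(X)$, which equals the integral in \eqref{eqramp}. As ramps are S-shaped, \eqref{eqramp} follows from Proposition~\ref{promain}. Dividing by $b-a$ and letting $b\downarrow a$ gives
\begin{equation}
\label{eqtail}
\Pr(Z>a)\geq s\,m(\Delta-a).
\end{equation}

(i) Let $z^*$ minimise $\overline c(z)=\rho(z)/z$ over $[\Delta,r(\Delta)]$. By Lemma~\ref{lemstep}, $V(\Delta)\leq2\Delta\,\overline c(z^*)$. It remains to show that $C\geq s\Delta\,\overline c(z^*)$.

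Let $\beta\geq0$ be the subgradient of $c$ at $z^*$ that is closest to $\overline c(z^*)$, and let $\kappa\equiv\rho(z^*)-\beta z^*$. Then $\rho(z)\geq\kappa+\beta z$ for all $z>0$. By the first-order conditions for $z^*$, $\kappa>0$ only if $z^*=r(\Delta)$, and $\kappa<0$ only if $z^*=\Delta$. If $\kappa\geq0$, then \eqref{eqtail} with $a=0$ and \eqref{eqconvex} with $\phi(z)=z$ give
\[
C\geq s\bigl(\kappa\,m(\Delta)+\beta\Delta\bigr)=s\Delta\Bigl(\frac{\kappa}{r(\Delta)}+\beta\Bigr)=s\Delta\,\overline c(z^*).
\]
If $\kappa<0$, then \eqref{eqconvex} with $\phi(z)=(\kappa+\beta z)^+$ gives $C\geq s\rho(\Delta)=s\Delta\,\overline c(z^*)$.

(ii) The idea is to fit a ramp under $\rho$. I need two consequences of log-concavity.

First, $r(x)-2x$ is nonincreasing. To see this, note that $1-2m(x)=2(1-F(x))$ is log-concave, so $g(x)\equiv1/(1-2m(x))-1$ is convex, with values in $[0,\infty]$ and $g(0)=0$. Hence $r(x)-2x=2x/g(x)$ is nonincreasing.

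Second, $H_x$ is log-concave, and so is $y\mapsto\int_y^\infty H_x$. At $y=0$ this function has value $x$ and derivative $-2m(x)$. It is therefore at most $xe^{-2y/r(x)}$, and
\begin{equation}
\label{eqe}
\int_0^{r(x)/2}H_x(y)\,dy\geq(1-e^{-1})\,x .
\end{equation}

There is nothing to prove if $V(\Delta)=0$, so fix $W\in(0,V(\Delta))$. The ratio $(W-\rho(z))/(\Delta-z)$ is upper semicontinuous on $[0,\Delta)$. It equals $W/\Delta$ at zero, and it is negative near $\Delta$ because $\rho(\Delta)>W$. It therefore attains a maximum $\gamma\geq W/\Delta$ at some $z_1<\Delta$. Let $z_0\equiv\Delta-W/\gamma\geq0$. Then
\[
\rho(z_1)=\gamma(z_1-z_0),\qquad\text{and}\qquad\rho(z)\geq\gamma(z-z_0)^+\quad\text{for }z<\Delta .
\]
In particular, $z_0\leq z_1$.

Now let $z\geq\Delta$. Add $z_1$ to every displacement, including the zero ones, in the strategy that Lemma~\ref{lemstep} provides for the bias $\Delta-z_1$ and the bound $z-z_1$. The result is symmetric around $\Delta$, so
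\[
W\leq\rho(z_1)+\bigl(\rho(z)-\rho(z_1)\bigr)\frac{2(\Delta-z_1)}{\min\{z-z_1,\,r(\Delta-z_1)\}} .
\]
Since $W-\rho(z_1)=\gamma(\Delta-z_1)$, this gives
\[
\rho(z)\geq\gamma(z_1-z_0)+\frac\gamma2\min\{z-z_1,\,r(\Delta-z_1)\}\geq\frac\gamma2\min\{z-z_0,\,r(\Delta-z_0)\},
\]
where the last step uses that $r(x)-2x$ is nonincreasing. Thus $\rho\geq\frac\gamma2\chi_{a,b}$ everywhere, with $a=z_0$ and $b=z_0+r(\Delta-z_0)$. By \eqref{eqramp} and \eqref{eqe},
\[
\frac Cs\geq\frac\gamma2(1-e^{-1})(\Delta-z_0)=\frac12(1-e^{-1})\,W .
\]
Let $W\uparrow V(\Delta)$.

(iii) Let $\phi$ be the greatest convex minorant of $\rho$ on $[0,\infty)$. It is nondecreasing and vanishes at zero. Its value $\phi(\Delta)$ is the infimum of $\E\rho(D)$ over finitely supported displacements $D\geq0$ with mean $\Delta$. The resistance of the mean is thus at most $\phi(\Delta)$, whereas $C/s\geq\phi(\Delta)$ by \eqref{eqconvex}.

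The median is moved to $\Delta$ by raising all prices in $[-\eta,\Delta)$ to $\Delta$, for any $\eta>0$. Letting $\eta\downarrow0$, its resistance is at most
\[
\int_0^\Delta\rho(\Delta-x)\,dF(x)=k\,m(\Delta)+\int_0^\Delta m(\Delta-a)\,dc(a).
\]
Since $C=k\Pr(Z>0)+\int_0^\infty\Pr(Z>a)\,dc(a)$, this is at most $C/s$ by \eqref{eqtail}.
\end{proof}

\subsection{Proof of Proposition \ref{prolimits}}

\begin{proof}
Normalise the purely fixed cost to $k=1$ and the linear cost to $c(z)=z$. By Proposition~\ref{prosimple}, $V(\Delta)=\Delta$ under the linear cost, and $V(\Delta)=1/2$ under the purely fixed cost when there is no dispersion.

(i) Let $G$ put mass $2/3$ at $0$ and mass $1/3$ at $1$. If $T(G)>0$, take $P=0$ and the purely fixed cost. The bias $T(G)$ is obtained at cost $1/3$, whereas $V=1/2$. If $T(G)\leq0$, take $P=1$ and the linear cost. A downward bias of at least $1$ is obtained at cost $2/3$, whereas $V(1)=1$.

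\medskip
For (ii) and (iii), suppose that the same $G$ can be reached at cost $C$ from a market centred at $t-\Delta$, and at cost $C'$ from a market centred at $t+\Delta'$. Let $V$ and $V'$ be the bounds of these markets at $\Delta$ and $\Delta'$. A benchmark that guarantees the share $\sigma$ must satisfy $\sigma V\Pr(T(G)\geq t)\leq C$ and $\sigma V'\Pr(T(G)\leq t)\leq C'$. The two probabilities add up to at least one, so
\begin{equation}
\label{eqtwo}
\sigma\leq\frac CV+\frac{C'}{V'} .
\end{equation}

(ii) Fix a small $\epsilon>0$ and let $h\equiv\epsilon/4$. Let $G$ be uniform on $[0,\epsilon]\cup[\epsilon+h,1+h]$, and let
\[
\Delta=(1-\sqrt\epsilon)h,\qquad\Delta'=\sqrt\epsilon\,h,\qquad t=\tfrac12+\Delta .
\]

The first market has prices uniform on $[0,1]$, $k=1$ and $c(z)=(z/(1-\epsilon/2))^N$, where $N$ is so large that $c(1-\epsilon)\leq\epsilon$. Raising the prices in $[\epsilon,\epsilon+h]$ by $1-\epsilon$ produces $G$, so $C\leq(1+\epsilon)h$. To bound $V$, let $\psi(x)\equiv\ind\{x>1\}-\ind\{x<2\Delta\}$, which is nondecreasing and odd around $t$. Then $\E\psi(X)=-2\Delta$, and $\E\psi(Y)\geq0$ if $Y$ is symmetric around a point weakly above $t$. Every move costs at least $1$. A move that raises $\psi$ by $2$ is longer than $1-2\Delta\geq1-\epsilon/2$, and so costs at least $2$. Hence $\rho(|Y-X|)\geq\psi(Y)-\psi(X)$, and $V\geq2\Delta$.

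The second market has prices uniform on $[h,1+h]$ and the linear cost. Lowering the prices in $[h,\epsilon+h]$ by $h$ produces $G$, so $C'=\epsilon h$, while $V'=\Delta'$. By \eqref{eqtwo},
\[
\sigma\leq\frac{1+\epsilon}{2(1-\sqrt\epsilon)}+\sqrt\epsilon ,
\]
which tends to $1/2$ as $\epsilon\downarrow0$.

(iii) Fix a small $\epsilon>0$ and let $t=\Delta=\Delta'=\epsilon^2$. Let $F$ spread a mass $1-\epsilon$ uniformly on $[-1/2,1/2]$ and a mass $\epsilon$ uniformly on $[-\Delta,\Delta]$. Obtain $G$ by translating only the wide component by $2\Delta$.

The first market is $F$ with the purely fixed cost. Raising the lowest segment of length $2\Delta$ of the wide component by $1$ produces $G$, so $C\leq2\Delta$. A distribution that is symmetric around a point weakly above $\Delta$ has at most half of its mass strictly below $\Delta$, so $V\geq F(\Delta)-1/2\geq\epsilon/2$.

The second market is $F$ translated by $2\Delta$, with the linear cost. Lowering its narrow component by $2\Delta$ produces $G$, so $C'=2\Delta\epsilon$, while $V'=\Delta$. By \eqref{eqtwo}, $\sigma\leq6\epsilon$, and $\epsilon$ is arbitrarily small.

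(iv) Suppose that $M_\tau$ is optimal in all these markets, and fix $\theta\in(0,1/2)$. With no dispersion and the purely fixed cost, raising a mass $\theta$ by $2\Delta$ costs $\theta$ and succeeds whenever $\tau<\theta$. Hence $\Pr(\tau<\theta)\leq2\theta$.

With prices uniform on $[0,1]$ and the linear cost, turn each price $p\geq\theta$ into $\max\{p,\,\min\{p,1-\theta\}+\Delta\}$. This costs at most $(1-2\theta)\Delta+\Delta^2/2$ and succeeds whenever $\tau>\theta$. Letting $\Delta\downarrow0$ gives $\Pr(\tau>\theta)\leq1-2\theta$.

Thus $\Pr(\tau<\theta)\leq2\theta\leq\Pr(\tau\leq\theta)$ for all $\theta\in(0,1/2)$, which means that $\tau$ is uniform.
\end{proof}

\subsection{Proof of Proposition \ref{prohet}}

\begin{proof}
Under the stated assumptions, group $i$ can be made symmetric around exactly $\Delta$ at a cost, per unit of mass, arbitrarily close to $V_i(\Delta)$. In the cases of Proposition~\ref{prosimple}, use the strategies that give $V=v$ and $V=c$. In the case of Proposition~\ref{promain}, apply its proof, with $s=1$, to a strategy that nearly attains $V_i(\Delta)$. Doing this in every group succeeds with probability one against any symmetric$^*$ benchmark. No such benchmark has resistance above $V^*(\Delta)$.

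Conversely, take any strategy, and let $s_i$ be the probability that the random midrange of group $i$ reaches $\Delta$. By Propositions~\ref{promain} and~\ref{prosimple}, $C_i\geq s_iV_i(\Delta)$. The strategy succeeds against the proposed benchmark with probability $s=\sum_iw_is_i$, and it costs
\[
\sum_i\mu_iC_i\geq\sum_i\mu_iV_i(\Delta)\,s_i=V^*(\Delta)\,s .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aziz et~al.(2022)]{alsw}
Aziz, H., A. Lam, M. Suzuki and T. Walsh (2022). Random Rank: The one and only strategyproof and proportionally fair randomized facility location mechanism. \emph{Advances in Neural Information Processing Systems} 35.

\bibitem[Baldauf et~al.(2022)]{bfm}
Baldauf, M., C. Frei and J. Mollner (2022). Principal trading arrangements: When are common contracts optimal? \emph{Management Science} 68(4).

\bibitem[Bickel and Hodges(1967)]{bh}
Bickel, P. J. and J. L. Hodges (1967). The asymptotic theory of Galton's test and a related simple estimate of location. \emph{Annals of Mathematical Statistics} 38(1).

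\bibitem[Braverman and Garg(2020)]{bg}
Braverman, M. and S. Garg (2020). The role of randomness and noise in strategic classification. \emph{First Symposium on Foundations of Responsible Computing}.

\bibitem[Chao and Dobriban(2023)]{cd}
Chao, P. and E. Dobriban (2023). Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.

\bibitem[Doksum(1975)]{doksum}
Doksum, K. A. (1975). Measures of location and asymmetry. \emph{Scandinavian Journal of Statistics} 2(1).

\bibitem[Duffie and Dworczak(2021)]{dd}
Duffie, D. and P. Dworczak (2021). Robust benchmark design. \emph{Journal of Financial Economics} 142(2).

\bibitem[Ederer et~al.(2018)]{ehm}
Ederer, F., R. Holden and M. Meyer (2018). Gaming and strategic opacity in incentive provision. \emph{RAND Journal of Economics} 49(4).

\bibitem[Frei and Mitra(2021)]{fm}
Frei, C. and J. Mitra (2021). Optimal closing benchmarks. \emph{Finance Research Letters} 40.

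\bibitem[Hernando-Veciana(2025)]{hv}
Hernando-Veciana, \'A. (2025). From means to medians: Optimal benchmark design. arXiv:2506.22142, revised June 2026.

\bibitem[Huber(1964)]{huber}
Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics} 35(1).

\bibitem[Kambhampati(2023)]{kamb}
Kambhampati, A. (2023). Randomization is optimal in the robust principal-agent problem. \emph{Journal of Economic Theory} 207.

\bibitem[Lazear(2006)]{lazear}
Lazear, E. P. (2006). Speeding, terrorism, and teaching to the test. \emph{Quarterly Journal of Economics} 121(3).

\bibitem[McCann(1999)]{mccann}
McCann, R. J. (1999). Exact solutions to the transportation problem on the line. \emph{Proceedings of the Royal Society A} 455.

\bibitem[M\"uller et~al.(2026)]{mmm}
M\"uller, S., N. Moumeni and A. Messaoudi (2026). Cost of manipulation in AMM-based oracles. arXiv:2606.03548.

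\bibitem[Pr\'ekopa(1973)]{prekopa}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum} 34.

\bibitem[Wang and Gao(2026)]{wg}
Wang, Q. and C. Gao (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

\end{thebibliography}

\end{document}
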